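# Heavy-tailed Linear Bandits: Oblivious Adversaries, Adaptive Adversaries, and the Price of Each Revision

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao, Ito and Li (2025) showed that linear bandits whose losses have only a bounded moment of order $\varepsilon\in(1,2]$ can be learned against a non-oblivious adversary, with regret $O(d^{1/2}(\log K)^{1-1/\varepsilon}T^{1/\varepsilon})$. Their bound equals the best published one for i.i.d. losses, which suggests that the power of the adversary does not matter.

We show that it matters, and determine by how much. Let the adversary write down all loss distributions in advance, watch the game, and secretly rewrite the remaining ones at moments of its choice, using at most $B$ plans in total. On the Euclidean ball, and on fine finite nets of it, the minimax regret for $1\le B\le d$ is
$$\min\Big\{T,\ \max\big\{d^{1/2}B^{1-1/\varepsilon},\ d^{2-2/\varepsilon}B^{1/\varepsilon-1/2}\big\}\,T^{1/\varepsilon}\Big\}$$
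up to logarithmic factors. It stops growing at $B=d$. Thus the bound of Zhao, Ito and Li cannot be improved in their model, but for every $\varepsilon<2$ an adversary needs about $d$ revisions to force it. The lower bound uses a fixed loss vector and adapts only the noise. The matching algorithm is never told when a revision occurs.

## 1 Introduction

Most of bandit theory assumes bounded or sub-Gaussian losses. Bubeck, Cesa-Bianchi and Lugosi (2013) assumed only a bounded moment of order $\varepsilon\in(1,2]$ and found that the regret grows as $T^{1/\varepsilon}$. For linear bandits, studied from Medina and Yang (2016) onwards, the main question is the dependence on the dimension $d$. Write
$$q=\frac{\varepsilon}{\varepsilon-1}\ge2 .$$
For i.i.d. losses on the Euclidean ball, Tajdini, Scarlett and Jamieson (2025) placed the coefficient of $T^{1/\varepsilon}$ between $d^{2/q}$ and $d^{1/2+1/q}$, up to logarithms.

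Zhao, Ito and Li (2025) extended the problem to an adversary that may react to the learner in every round. Their follow-the-regularized-leader (FTRL) algorithm, run on clipped and bonus-shifted estimates, has coefficient $d^{1/2}(\log K)^{1/q}$ for $K$ arms. On a net of the ball this is again $d^{1/2+1/q}$. Their bound is the same whether or not the adversary uses its freedom.

We ask how much of this regret is the price of that freedom. We measure adaptivity by the number $B$ of plans the adversary uses, so that $B=1$ is an oblivious adversary and $B=T$ is a fully adaptive one. For $B\le d$ define
$$D(d,B)=\max\big\{d^{1/2}B^{1/q},\ d^{2/q}B^{1/2-1/q}\big\}=d^{\frac12+\frac1q}\,(B/d)^{\min\{\frac1q,\ \frac12-\frac1q\}},\tag{1}$$
and put $D(d,B)=D(d,d)$ for $B>d$. Our contributions are the following.

- **A lower bound for every $B$.** Every learner suffers regret $\Omega(\min\{T,D(d,B)T^{1/\varepsilon}\}/\sqrt{\log T})$ (Theorem 1). The adversary observes only past actions and never changes the mean loss of any arm.
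- **An estimator that avoids the worst-case clipping bias.** The cumulative loss vector can be estimated with error $\widetilde O(D(d,B)T^{1/\varepsilon})$, although the distributions may differ in every round and the revision times are hidden (Theorem 2).
- **A matching regret bound.** A reduction from regret to estimation shows that (1) is the minimax coefficient for all $B$ and $\varepsilon$ (Theorem 3).

For $\varepsilon\le4/3$ the answer is especially simple: the factor $\log K$ in the bound of Zhao, Ito and Li is replaced by $\min\{B,d\}$. For $4/3<\varepsilon<2$ the regret grows as $B^{1/\varepsilon-1/2}$. At $\varepsilon=2$ it does not depend on $B$, so on the ball the effect is due to infinite variance.

### 1.1 Literature Review

**Heavy-tailed linear bandits.** Table 1 lists the closest results. Tani and Futami (2026) combine heavy tails with corruptions that change the observed rewards. In our model the conditional mean is exactly linear in every round.

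*Table 1. Coefficient of $T^{1/\varepsilon}$ on the Euclidean ball, up to logarithms.*

| Work | Regime | Lower bound | Upper bound |
|---|---|---|---|
| Shao et al. (2018) | stochastic | | $d$ |
| Tajdini et al. (2025) | stochastic | $d^{2/q}$ | $d^{1/2+1/q}$ |
| Zhao et al. (2025), on a net | non-oblivious | | $d^{1/2+1/q}$ |
| **This paper** | at most $B$ plans | $D(d,B)$ | $D(d,B)$ |

**Adversaries of limited adaptivity.** Our model is the bandit version of the bounded-interruptions model, introduced for streaming by Sadigurschi, Shechner and Stemmer (2023). It differs from the bounded-memory model for policy regret (Arora, Dekel and Tewari, 2012). Filmus et al. (2024) compare oblivious and adaptive adversaries for mistake bounds in bandit classification.

**Related techniques.** The amplification of a pointwise error by $\sqrt d$, and the "dead zone" that produces it, come from work on misspecification (Du et al., 2020; Lattimore, Szepesvári and Weisz, 2020). Our adversary moves the dead zone by perceptron updates, much as Hardt and Rothblum (2010) update a public hypothesis only when a query exposes its error. Rajaraman et al. (2023) turn a weakly correlated action into a good one in stochastic ridge bandits with a known link. Their sample complexity has the same two-branch form as $D(d,1)^q$.

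Our estimator uses smoothed gradients (Flaxman, Kalai and McMahan, 2005) and a potential argument in the style of Blackwell (1956). Its chain of small learners was suggested by Streeter and Golovin (2008), and its selection rule is that of Goldenshluger and Lepski (2011). The reduction uses dyadic partial sums (Dwork et al., 2010), barrier FTRL (Abernethy, Hazan and Rakhlin, 2012), and a bias-cancelling bonus (Abernethy and Rakhlin, 2009; Liu et al., 2024; Zhao et al., 2025).

## 2 Preliminaries

**Notations.** The arm set $\mathcal A$ is the unit ball of $\mathbb R^d$, and $\|\cdot\|$ is the Euclidean norm. Put $\mathsf L=\lceil\log_2(2dT)\rceil$. The symbol $\lesssim$ hides absolute constants, and $\widetilde O$ also hides absolute powers of $\mathsf L$. A dyadic interval is a set $\{(i-1)2^h+1,\dots,i2^h\}$.

**Definition 1 (Admissible laws).** A Markov kernel $\nu=(\nu_a)_{a\in\mathcal A}$ is admissible, with loss vector $\theta$, if each $\nu_a$ has mean $\langle a,\theta\rangle$ and satisfies $\mathbb E_{\ell\sim\nu_a}|\ell|^\varepsilon\le1$.

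Admissibility implies $\|\theta\|\le1$. A general moment bound $\sigma$ multiplies all regret bounds by $\sigma^{1/\varepsilon}$.

In round $t$ an admissible law $\nu_t$ with loss vector $\theta_t$ is in force. The learner chooses $a_t$ and observes $\ell_t\sim\nu_{t,a_t}$. We use the pseudo-regret
$$\operatorname{Reg}_T=\max_{a\in\mathcal A}\ \mathbb E\sum_{t=1}^T\langle a_t-a,\theta_t\rangle .$$

**Definition 2 ($B$-plan adversary).** Before the game, the adversary writes a plan $(\nu_1,\dots,\nu_T)$ of admissible laws. After any round it may *revise*, that is, replace the rest of the plan. It revises at most $B-1$ times. The decision to revise and the new plan may depend on the whole past, including the losses and the learner's past coins. The learner knows $B$, $\varepsilon$ and $T$, but is not told of revisions.

Formally, $\mathcal F_t$ contains everything up to and including a possible revision after round $t$, and may contain side information. The learner's coins in round $t$ are independent of $\mathcal F_{t-1}$. Given both, $\ell_t$ has law $\nu_{t,a_t}$.

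**Remark 1 (Finite arm sets).** Our regret bounds also hold on a $1/T$-net of the unit sphere, which can be chosen with $\log K\le d\log(3T)$. The convex hull of the net contains $(1-1/T)\mathcal A$. A learner can therefore simulate $a$ by a random arm with mean $(1-1/T)a$. This preserves admissibility and the revision times, and adds at most $1$ to the regret. In the lower bound, the comparator's advantage shrinks by the factor $1-1/T$, which for $T\ge10$ changes only the constant.

**Remark 2 (Sharing rounds).** When $k$ procedures each propose an arm, they *share* the round as follows. One proposal is chosen uniformly and played. Its proposer receives the loss and the others receive $0$. Each procedure then faces the admissible laws $\frac1k\nu_{t,a}+(1-\frac1k)\delta_0$, with loss vectors $\theta_t/k$ and unchanged revision times.

## 3 Challenges and Technical Insights

This section is informal and is not used in the proofs.

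### 3.1 What a Revision Buys

Discarding losses larger than $M$ in absolute value changes each mean by at most $\tau=M^{1-\varepsilon}$. On the ball, the usual estimate of $\sum_t\theta_t$ then has bias up to $\sqrt d\,\tau T$ and noise of order $d\sqrt{TM\tau}$. Balancing the two gives $d^{1/2+1/q}T^{1/\varepsilon}$. A bonus transfers the bias from the comparator to the played arms, but does not reduce it.

The factor $\sqrt d$ is attained by a dead zone, in which the clipped mean of $a$ is zero whenever $|\langle a,\theta\rangle|<\tau$. Random arms fall in this zone until $\|\theta\|\approx\sqrt d\,\tau$. However, a few unclipped observations give the learner a weak correlation with $\theta$, and this suffices to leave the zone. An adaptive adversary can respond by recentring the zone. Each recentring costs one revision and uses up the knowledge that the learner needed to escape.

### 3.2 Steering the Clipping Bias

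Suppose we probe with Gaussian perturbations of an *anchor* $z$. The resulting bias is the gradient at $z$ of a smoothed version of the clipping error. That error is uniformly small. So along a long walk of anchors, the component of the bias in the direction of the walk is small on average. If the walk drifts along the bias accumulated so far, the new bias is nearly orthogonal to the old.

The accumulated bias is unknown. But the difference between the biases at two clipping levels can be sensed, because $\theta_t$ cancels from it. We therefore link a sequence of levels, from one with little bias to one with little noise, and keep neighbouring levels close. This works while the adversary's plan is independent of our probing directions. To handle revisions, we guess their times afterwards and test the guesses against each other.

## 4 A Lower Bound for Every Number of Plans

### 4.1 Construction

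Let $B\le d$ and $k\in\{1,d/B\}$. Set
$$\kappa=100k\log(4T),\qquad \rho=\min\{Bk^2/T,\ (k/d)^{q/2}\},\qquad \tau=\rho^{1/q}/6,\qquad s=\tau/\sqrt\kappa .$$
Draw $\theta$ from $N(0,s^2I_d)$ conditioned on $\|\theta\|\le2s\sqrt d$.

Given a centre $c\in\mathbb R^d$ and an arm $a$, write $\langle a,\theta-c\rangle=\tau j+\delta$. Here the integer $j$ is $\langle a,\theta-c\rangle/\tau$ rounded toward zero, so $|\delta|<\tau$. Let $\nu^c_a$ be the law of
$$\langle a,c\rangle+\tau j+\frac X\rho\,(\delta+\tau Z),\tag{2}$$
where $X\sim\mathrm{Bernoulli}(\rho)$ and $Z\sim N(0,1)$ are independent.

The adversary starts from $c_1=0$, and its plan is always to use the current $\nu^{c_t}$ forever. After round $t$ it sets
$$c_{t+1}=c_t+\tau j_ta_t,$$
where $j_t$ is the integer belonging to $(a_t,c_t)$. It stops updating after $B-1$ nonzero updates.

### 4.2 Analysis

**Theorem 1.** Let $d\ge200$, $B,T\ge1$ and $\varepsilon\in(1,2]$. For every learner there is a $B$-plan adversary such that
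$$\operatorname{Reg}_T\ \ge\ \frac{\min\{T,\ D(d,B)\,T^{1/\varepsilon}\}}{500\sqrt{\log(4T)}} .$$
Its loss vector is constant in time, and its revisions are a deterministic function of the past actions.

The proof is in Appendix A. This adversary belongs to the model of Zhao, Ito and Li. With $B=d$ and Remark 1, it shows that their Theorem 2 is optimal up to logarithms on nets of the ball, for every $\varepsilon$.

## 5 Estimation under Hidden Revisions

### 5.1 Algorithm

The basic procedure is a *tracker* with length $n\le T$ and width $m=2^J\le d^2$. If $n<m$, it proposes the arm $0$ and outputs $\hat\theta_t=0$ in every round. Otherwise it uses a complete binary tree with depths $0,\dots,J$.

For depth $j$, put
$$M_j=(n/2^j)^{1/\varepsilon},\qquad \tau_j=M_j^{1-\varepsilon}=(2^j/n)^{1/q},\qquad u_j=\sqrt d\,\tau_j,\qquad W_j=c_0\mathsf L^3nu_j,$$
where $c_0$ is a large absolute constant. If $v$ is the $i$-th node from the left at depth $j$, put
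$$h_v=2^{-j},\qquad r_v=\sqrt{2-(i-1)h_v},\qquad \pi_v=\frac{h_v}{2(J+1)} .$$
Let $\mathcal N(v)$ consist of $v$, its parent $\mathrm{pa}(v)$ and its children. Define the matrix $L$ by
$$(Lx)_v=(x_v-x_{\mathrm{pa}(v)})+\tfrac12\sum_{w\text{ child of }v}(x_v-x_w),$$
omitting nodes that do not exist. Each row of $L$ sums to zero.

In each round, every node $w$ has an anchor $z_w$ with $\|z_w\|\le\sqrt d$. To take a *reading of $w$ in direction $\omega$*, draw a uniform sign $s$, put $y=z_w+sr_w\omega$, and play $y/\|y\|$ (or $0$ if $y=0$). If the loss is $\ell$ and $w$ has depth $j$, the reading is
$$R=\frac{s\|y\|}{r_w}\,\ell\,\mathbf 1\{|\ell|\le M_j\}.$$

**Algorithm 1 (Tracker).** For each node, draw $\omega_v\sim N(0,I_d)$ and $U_v\sim\mathrm{Unif}[-1,1]$ independently, and set a counter $C_v=0$. In each round $t=1,\dots,n$:

1. At each depth $j$, set $\zeta_v=\operatorname{sign}(C_v/W_j-U_v)$ and compute the anchors from left to right. The first anchor is $0$. The anchor following $z_v$ is $z_v+\sqrt{h_v}\,\zeta_v\omega_v$ if this vector has norm at most $\sqrt d$. Otherwise it is *reset* to $0$.
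2. Draw an owner $o_t$. It is node $v$ with probability $\pi_v$, and nobody with the remaining probability $1/2$.
3. If $o_t=v$, choose $w\in\mathcal N(v)$ uniformly and take a reading $R$ of $w$ in direction $\omega_v$. Add $|\mathcal N(v)|L_{vw}R/\pi_v$ to $C_v$, and output $\hat\theta_t=0$.
4. If there is no owner, take a reading $R$ of a uniform leaf in a fresh direction $\xi\sim N(0,I_d)$. Output $\hat\theta_t=2R\xi$.

The second procedure estimates $\Theta=\sum_{t\le T'}\theta_t$, where $T'\le T$ is a power of two. We say that a set $\mathcal C\subseteq\{1,\dots,T'-1\}$ *cuts* an interval if the interval contains both $t$ and $t+1$ for some $t\in\mathcal C$.

**Algorithm 2 (Estimator).** Replace $B$ by $\min\{B,d\}$. If $T'<B$, propose the arm $0$ throughout and return $0$. Otherwise:

1. Let $n$ and $m$ be the largest powers of two not exceeding $T'/B$ and $(d/B)^2$, respectively. Put $k=1+\log_2n$.
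2. On every dyadic interval $I$ of length at most $n$, run a fresh tracker with length $|I|$ and width $m$. The $k$ trackers active in a round share it. Let $\hat\Theta_I$ be $k$ times the sum of the outputs of the tracker on $I$.
3. Let $\mathcal P(\mathcal C)$ be the partition of $\{1,\dots,T'\}$ into the maximal dyadic intervals of length at most $n$ that $\mathcal C$ does not cut. Put $\hat\Theta(\mathcal C)=\sum_{I\in\mathcal P(\mathcal C)}\hat\Theta_I$.
4. Return $\tilde\Theta=\hat\Theta(\hat{\mathcal C})$, where
$$\hat{\mathcal C}\in\arg\min_{|\mathcal C|\le B}\ \max_{|\mathcal C'|\le B}\big\|\hat\Theta(\mathcal C)-\hat\Theta(\mathcal C\cup\mathcal C')\big\| .$$

### 5.2 Analysis

For a tracker, let $\bar\theta_t$ be the conditional mean of $\hat\theta_t$ given everything before Step 2 of round $t$. Put
$$\mathrm{Bias}=\sum_{t\le n}(\bar\theta_t-\theta_t),\qquad \Gamma=\sqrt d\,\max\{1,m^{1/q-1/4}\},\qquad M=(n/m)^{1/\varepsilon}.$$

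**Lemma 1.** There are absolute constants $c_1,c_2>0$ such that the following hold.

(a) Against any adversary, for each unit vector $y$ and $|\lambda|\le c_1/(\sqrt dM)$, the conditional mean of $\exp(\lambda\langle y,\hat\theta_t-\bar\theta_t\rangle)$ is at most $\exp(c_2\lambda^2dM^2m/n)$.

(b) Against any fixed plan, $\mathbb E\|\mathrm{Bias}\|^2\lesssim\mathsf L^5\Gamma^2n^{2/\varepsilon}$. If $m=1$, this holds against any adversary.

Clipping at level $M$ without steering would give the bias bound $\sqrt d\,m^{1/q}n^{1/\varepsilon}$. The tracker therefore saves a factor $m^{\min\{1/4,1/q\}}$, up to logarithms.

**Theorem 2.** Against every $B$-plan adversary, Algorithm 2 satisfies
$$\mathbb E\|\tilde\Theta-\Theta\|^2=\widetilde O\big(D(d,B)^2\,(T')^{2/\varepsilon}\big).$$

Both statements are proved in Appendix B.

## 6 From Estimation to Regret

Accurate estimates do not immediately give low regret, because $\theta_t$ may oscillate in step with the estimation error. We add a trend-following term that profits from movement at every time scale. Its profit pays for the updates of an outer FTRL algorithm.

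### 6.1 Algorithm

Let $V\ge T$. Suppose that for each power of two $T'\le T$ we have an estimator such that
$$\mathbb E\|\tilde\Theta-\Theta\|^2\le VT'/T\quad\text{against every $B$-plan adversary.}\tag{3}$$
Put $\psi(x)=-\log(1-\|x\|^2)$ and
$$H=\lfloor\log_2T\rfloor+1,\qquad A=128H^4\sqrt V,\qquad \beta=3H^2\sqrt V,\qquad \eta=\frac1{288H^6A}.$$
Let $\mathcal D(t)$ be the partition of $\{1,\dots,t\}$ into dyadic intervals given by the binary expansion of $t$, with $\mathcal D(0)=\emptyset$.

**Algorithm 3.** For epochs $i=1,2,\dots$:

1. Compute $x_i=\arg\min_x\{\eta\sum_{i'<i}\langle g_{i'},x\rangle+\psi(x)\}$ and $P_i=(\nabla^2\psi(x_i))^{-1/2}$. Restart the clock at $t=1$.
2. On every dyadic interval $I$ of length at most $T$, run a fresh estimator, and call its result $\tilde\Theta_I$. Exactly $H$ estimators are active in each round.
3. In round $t$, choose one of the following $H+1$ options uniformly. Estimators that are not chosen receive $0$.
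   - For an active estimator with proposal $a$: draw a uniform sign $s$, play $x_i+sP_ia$, and give $s\ell_t$ to that estimator.
   - For the remaining option: play $x_i-P_iw_t/(H^2A)$, where $w_t=\sum_{I\in\mathcal D(t-1)}(H-\log_2|I|)\,\tilde\Theta_I$.
4. End the epoch as soon as some result has $\|\tilde\Theta_I\|>A$, or the horizon is reached. If the epoch lasted $n$ rounds, put
$$\hat\Sigma_i=(H+1)P_i^{-1}\sum_{I\in\mathcal D(n-1)}\tilde\Theta_I,\qquad g_i=\hat\Sigma_i+\beta\nabla\psi(x_i).$$

### 6.2 Analysis

**Proposition 1.** Under (3), Algorithm 3 plays only arms in $\mathcal A$ and has $\operatorname{Reg}_T\lesssim H^{11}\sqrt V$ against every $B$-plan adversary.

The proof is in Appendix C. Since $(T'/T)^{2/\varepsilon}\le T'/T$, Theorem 2 gives (3) with $V=\widetilde O(D(d,B)^2T^{2/\varepsilon})$. Together with Theorem 1 and the trivial bound $2T$, this proves the main result.

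**Theorem 3.** For all $d\ge200$, $B,T\ge1$ and $\varepsilon\in(1,2]$, the minimax regret against $B$-plan adversaries is
$$\widetilde\Theta\big(\min\{T,\ D(d,B)\,T^{1/\varepsilon}\}\big).$$

For example, at $\varepsilon=4/3$ the coefficient is $d^{1/2}\min\{B,d\}^{1/4}$, while the bound of Zhao, Ito and Li gives $d^{3/4}$. For $B=1$ the instance of Section 4 is i.i.d. Hence an arbitrary fixed sequence of distributions on the ball is no harder, up to logarithms, than a constant one.

## 7 Conclusions and Future Works

On the ball and its fine nets, the adversarial bound of Zhao, Ito and Li can be improved by the factor $(d/B)^{\min\{1/q,\,1/2-1/q\}}$ against $B\le d$ plans, and by no more, up to logarithms.

Three questions remain. First, our learner knows $B$, and we do not know whether one algorithm can be optimal for all $B$ at once. Second, Step 4 of Algorithm 2 examines $T^{O(B)}$ pairs of sets, so we obtain polynomial time only for bounded $B$. Third, the upper bound uses the geometry of the ball, and the dependence on $B$ for other arm sets is open. We have not tried to reduce the logarithmic factors, which are large.

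## References

- J. Abernethy, E. Hazan, A. Rakhlin. Interior-point methods for full-information and bandit online learning. *IEEE Trans. Inf. Theory*, 2012.
- J. Abernethy, A. Rakhlin. Beating the adaptive bandit with high probability. *COLT*, 2009.
- T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. AMS*, 1955.
- R. Arora, O. Dekel, A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. *ICML*, 2012.
- D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.
- H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.
- S. Bubeck, N. Cesa-Bianchi, G. Lugosi. Bandits with heavy tail. *IEEE Trans. Inf. Theory*, 2013.
- S. Du, S. Kakade, R. Wang, L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*, 2020.
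- C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. *STOC*, 2010.
- Y. Filmus, S. Hanneke, I. Mehalel, S. Moran. Bandit-feedback online multiclass classification: variants and tradeoffs. arXiv:2402.07453, 2024.
- A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting. *SODA*, 2005.
- A. Goldenshluger, O. Lepski. Bandwidth selection in kernel density estimation. *Ann. Statist.*, 2011.
- M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.
- T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.
- H. Liu, A. Tajdini, A. Wagenmaker, C.-Y. Wei. Corruption-robust linear bandits: minimax optimality and gap-dependent misspecification. *NeurIPS*, 2024.
- A. M. Medina, S. Yang. No-regret algorithms for heavy-tailed linear bandits. *ICML*, 2016.
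- N. Rajaraman, Y. Han, J. Jiao, K. Ramchandran. Statistical complexity and optimal algorithms for non-linear ridge bandits. arXiv:2302.06025, 2023.
- M. Sadigurschi, M. Shechner, U. Stemmer. Relaxed models for adversarial streaming: the advice model and the bounded interruptions model. arXiv:2301.09203, 2023.
- H. Shao, X. Yu, I. King, M. Lyu. Almost optimal algorithms for linear stochastic bandits with heavy-tailed payoffs. *NeurIPS*, 2018.
- M. Streeter, D. Golovin. An online algorithm for maximizing submodular functions. *NeurIPS*, 2008.
- A. Tajdini, J. Scarlett, K. Jamieson. Improved regret bounds for linear bandits with heavy-tailed rewards. arXiv:2506.04775, 2025.
- N. Tani, F. Futami. Robust and computationally efficient linear contextual bandits under adversarial corruption and heavy-tailed noise. arXiv:2603.15596, 2026.
- C. Zhao, S. Ito, S. Li. Heavy-tailed linear bandits: adversarial robustness, best-of-both-worlds, and beyond. arXiv:2508.13679, 2025.

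## Appendix A. Omitted Proofs in Section 4

The standard facts (F1)–(F6) used in the appendices are stated in Appendix D.

**Proof of Theorem 1.** It suffices to treat $B\le d$. For both choices of $k$ we have $k\ge1$, $Bk\le d$ and $\rho\le1$.

**Admissibility.** The mean of (2) is $\langle a,\theta\rangle$. Since $\rho^{1/q}\le\sqrt{k/d}$, we have $\|\theta\|\le2s\sqrt d\le1/30$. The deterministic part of (2) equals $\langle a,\theta\rangle-\delta$. So the $L^\varepsilon$ norm of (2) is at most
$$\tfrac1{30}+\tau+2\tau\rho^{-1/q}\le\tfrac1{30}+\tfrac16+\tfrac13<1 .$$

We first analyse the adversary with no limit on its updates. Let $\mathcal H$ consist of the learner's random seed and the triples
$$\big(j_t,\ X_t,\ X_t(\langle a_t,\theta\rangle+\tau Z_t)\big),\qquad t\le T .$$
These determine all actions, centres and losses recursively. Put $\mathcal I=I(\theta;\mathcal H)$ and $N=\mathbb E\sum_tj_t^2$.

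**Correlation requires information.** Let $\gamma=N(0,s^2I_d)$, and let $\mathcal K$ be the centred ball of radius $2s\sqrt d$. For fixed $c$, (F2) gives
$$\mathbb E\exp\big((2\langle c,\theta\rangle-\|c\|^2)/(2s^2)\big)=\gamma(\mathcal K-c)/\gamma(\mathcal K)\le1 .$$
By (F1), every bounded $\mathcal H$-measurable vector $c$ therefore satisfies
$$\mathbb E\big[2\langle c,\theta\rangle-\|c\|^2\big]\le2s^2\mathcal I.\tag{4}$$

**Forcing revisions requires information.** Rounding toward zero gives $j_t\langle a_t,\theta-c_t\rangle\ge\tau j_t^2$. Hence
$$\|\theta-c_t\|^2-\|\theta-c_{t+1}\|^2\ge\tau^2j_t^2 .$$
In particular, $N$ is finite and $c_{T+1}$ is bounded. Summing over $t$ and applying (4) to $c_{T+1}$ gives
$$N\le2\mathcal I/\kappa.\tag{5}$$

**Revisions supply little information.** We apply the chain rule to $\mathcal I$. The contribution of $j_t$ is at most its entropy. Comparing with the distribution on $\mathbb Z$ proportional to $(4T)^{-j^2}$, whose normalizer is at most $1+1/T$, bounds this entropy by $\log(4T)\,\mathbb Ej_t^2+1/T$.

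The bit $X_t$ is independent of $\theta$, the past and $j_t$. Given these observations, the posterior density of $\theta$ is proportional to $e^{-\|\theta\|^2/(2s^2)}$ times indicators of convex sets and Gaussian likelihoods. By (F3), $\langle a_t,\theta\rangle$ has posterior variance at most $s^2$. The third entry of the triple thus contributes at most $\frac\rho2\log(1+s^2/\tau^2)\le\rho/(2\kappa)$. Altogether,
$$\mathcal I\le N\log(4T)+1+\frac{\rho T}{2\kappa}.$$
By (5), the first term is at most $\mathcal I/50$. Using $\rho T\le Bk^2$, $\kappa\ge100k$ and $d\ge200$, we obtain
$$\mathcal I\le2+\frac{Bk}{100}\le\frac d{50},\qquad N\le\frac4{100}+\frac{2B}{10^4}\le\frac B{24}.\tag{6}$$

**Overall regret.** Apply (4) with $c=-(s\sqrt d/5)\,a_t$. By (6), this gives $\mathbb E\langle a_t,\theta\rangle\ge-s\sqrt d/5$. Chebyshev's inequality for a $\chi^2_d$ variable gives
$$\mathbb E\|\theta\|\ge\tfrac12\big(1-\tfrac{32}{9d}\big)s\sqrt d\ge0.49\,s\sqrt d .$$
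So $\sum_t(\langle a_t,\theta\rangle+\|\theta\|)$ has mean at least $0.29\,Ts\sqrt d$. This sum always lies in $[0,4Ts\sqrt d]$.

Now impose the limit of $B-1$ updates. The two games coincide unless $\sum_tj_t^2\ge B$, and by (6) this event has probability at most $1/24$. For some $\theta$, the limited adversary therefore forces
$$\operatorname{Reg}_T\ge0.12\,Ts\sqrt d=\frac{\min\{T,\ \sqrt{d/k}\,(Bk^2)^{1/q}\,T^{1/\varepsilon}\}}{500\sqrt{\log(4T)}} .$$
The choices $k=1$ and $k=d/B$ give the two terms of (1). ∎

## Appendix B. Omitted Proofs in Section 5

### B.1 Readings

Put $G=\Gamma n^{1/\varepsilon}$. Since $2^j\le m\le d^2$, every depth satisfies
$$nu_j2^{-j/4}\le G,\qquad n\tau_j\le G.\tag{7}$$
If $n<m$, then Lemma 1(a) is trivial and $\|\mathrm{Bias}\|\le n\le m^{1/q}n^{1/\varepsilon}\le G$. For the rest of the proof of Lemma 1, assume $n\ge m$.

Define the clipping error at depth $j$ by $e_{j,t}(0)=0$ and
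$$e_{j,t}(y)=\|y\|\,\mathbb E_{\ell\sim\nu_{t,y/\|y\|}}\big[\ell\,\mathbf 1\{|\ell|\le M_j\}\big]-\langle y,\theta_t\rangle .$$
The moment bound gives $|e_{j,t}(y)|\le\tau_j\|y\|$.

Let $z_{w,t}$ and $\zeta_{w,t}$ be the anchor and sign of $w$ in round $t$. Let $C_{w,t}$ be its counter after that round. A reading of a depth-$j$ node $w$ in direction $\omega$ has mean $\langle\omega,\theta_t\rangle+f_{w,t}(\omega)$, where
$$f_{w,t}(\omega)=\frac{e_{j,t}(z_{w,t}+r_w\omega)-e_{j,t}(z_{w,t}-r_w\omega)}{2r_w}.$$
Put $\Lambda(\omega)=1+\|\omega\|/\sqrt d$. Since $r_w\ge1$ and $M_j^{-\varepsilon}=2^j/n$,
$$|f_{w,t}(\omega)|\le u_j\Lambda(\omega),\qquad \mathbb E|R|^p\le\frac{2^j}n\big(\sqrt d\,M_j\Lambda(\omega)\big)^p\quad(p\ge2).\tag{8}$$
For a standard Gaussian vector $\xi$, the variable $\Lambda(\xi)$ has $L^2$ norm at most $2$ and $L^p$ norm $O(\sqrt p)$.

Define
$$b_{w,t}=\mathbb E_\xi[\xi f_{w,t}(\xi)]=r_w^{-1}\,\mathbb E_\xi[\xi\,e_{j,t}(z_{w,t}+r_w\xi)],\qquad S_{w,t}=\sum_{t'\le t}b_{w,t'} .$$
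Cauchy–Schwarz in each direction gives $\|b_{w,t}\|\le2u_j$. Step 4 of Algorithm 1 gives
$$\mathrm{Bias}=\frac1m\sum_{w\text{ leaf}}S_{w,n}.\tag{9}$$

**Proof of Lemma 1(a).** Let $X=\langle y,\hat\theta_t\rangle$. By (8) and Gaussian moment bounds, its conditional moments satisfy $\mathbb E|X|^p\le\frac mn\,p!\,(c\sqrt dM)^p$ for integers $p\ge2$, with an absolute constant $c$. The claim follows from
$$\log\mathbb Ee^{\lambda(X-\mathbb EX)}\le\sum_{p\ge2}\frac{|\lambda|^p\,\mathbb E|X|^p}{p!}. \qquad ∎$$

If $m=1$, then (9) gives $\|\mathrm{Bias}\|\le2nu_0\le2G$ against any adversary. In B.2–B.4 the plan is fixed, so the functions $e_{j,t}$ are deterministic.

### B.2 The Signs Sense the Accumulated Bias

Order the nodes in post-order: left subtree, right subtree, then the node itself. Write $\prec$ for this order. Give each pair $(v,t)$ an independent seed. If $v$ owns round $t$, this seed generates the neighbour, the sign of the reading, and the loss through its quantile function.

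The *data* of $v$ are $\omega_v$, $U_v$, its seeds, and the set of rounds it owns. Let $\mathcal G_v$ be generated by the data of all nodes preceding $v$, over the entire run.

If $w\in\mathcal N(v)$, every node to the left of $w$ at the same depth precedes $v$. Induction along $\prec$ now gives two facts:

- All anchors $z_{w,t}$ with $w\in\mathcal N(v)$ and $t\le n$ are $\mathcal G_v$-measurable.
- The counters $C_{v,t}$ are determined by $\mathcal G_v$ and the data of $v$ other than $U_v$.

Moreover, $\omega_v$, $U_v$ and the seeds of $v$ are independent of $\mathcal G_v$ and of the owners. Put
$$\mu_{v,t}=\mathbb E[\zeta_{v,t}\,\omega_v\mid\mathcal G_v].$$

**Lemma 2.** For $v$ at depth $j$, we have $\mathbb E\|W_j\mu_{v,t}-(LS_{t-1})_v\|\lesssim u_j\sqrt n$.

*Proof.* Let $E_t$ be the event that round $t$ is not owned by a node preceding $v$. Put $\chi_t=\mathbf 1_{E_t}/\mathbb P(E_t)\in[0,2]$. Given $\mathcal G_v$, the events $\{o_t=v\}$ are independent, with probabilities $\pi_v\chi_t$.

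Hence, given $\mathcal G_v$ and $\omega_v$, the increments $X_t=C_{v,t}-C_{v,t-1}$ are independent. Because the rows of $L$ sum to zero, $\theta_t$ cancels from their means:
$$\mathbb E[X_t\mid\mathcal G_v,\omega_v]=\chi_t\sum_wL_{vw}f_{w,t}(\omega_v).\tag{10}$$
Therefore
$$\mathbb E[C_{v,t-1}\omega_v\mid\mathcal G_v]=(LS_{t-1})_v+\sum_{t'<t}(\chi_{t'}-1)(Lb_{t'})_v .\tag{11}$$
The variable $\chi_{t'}$ has mean one and is independent of everything before the draw of $o_{t'}$. The vector $b_{t'}$ is determined before that draw. So the last sum in (11) is a martingale in time with increments $O(u_j)$, and its expected norm is $O(u_j\sqrt n)$.

Averaging over $U_v$ turns $W_j\zeta_{v,t}$ into the projection of $C_{v,t-1}$ onto $[-W_j,W_j]$. It remains to bound the effect of this projection.

Put $\alpha=64(J+1)nu_j\Lambda(\omega_v)$. We have $\sqrt dM_j=nu_j2^{-j}$, and the parameters of adjacent depths differ by a factor of at most $2$. So (8) and (10) give, conditionally on $\mathcal G_v$ and $\omega_v$,
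$$|\mathbb EX_t|\le\alpha/n,\qquad \mathbb E|X_t|^p\le\alpha^p/n\quad(p\ge2).$$
Thus $\mathbb Ee^{\pm X_t/\alpha}\le e^{2/n}$ and $\mathbb Ee^{\pm C_{v,t}/\alpha}\le e^2$, again conditionally. It follows that the unconditional $L^p$ norm of $C_{v,t}$ is $O(p^{3/2}\mathsf Lnu_j)$.

For $p=8\mathsf L$ and $c_0$ large enough, this norm is at most $W_j/2$. By Cauchy–Schwarz and Markov's inequality,
$$\mathbb E\big[\|\omega_v\|\,|C_{v,t-1}|\,\mathbf 1\{|C_{v,t-1}|>W_j\}\big]\le\sqrt d\,W_j\,2^{-4\mathsf L}\lesssim u_j .$$
Combining this with (11) proves the lemma. ∎

### B.3 The New Bias Is Nearly Orthogonal to the Walk

**Lemma 3.** Fix a round $t$ and a depth $j$, and put $h=2^{-j}$. With sums over the nodes at depth $j$,
$$\Big|\,\mathbb E\sum_v\sqrt h\,\langle\mu_{v,t},b_{v,t}\rangle\Big|\le12u_j+8\tau_j\sqrt h\ \mathbb E\sum_v\|\mu_{v,t}\| .$$

*Proof.* Number the nodes $i=1,\dots,2^j$ and drop the index $t$. Put $z_i'=z_i+\sqrt h\,\zeta_i\omega_i$. Extend the definitions of $z_i$ and $r_i$ to $i=2^j+1$, and let
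$$V_i(z)=\mathbb E_\xi\,e_j(z+r_i\xi).$$
Then $|V_i(z)|\le\tau_j(\|z\|+\sqrt{2d})$.

*One step.* Condition on $\mathcal G_i$ and let $F(\xi)=e_j(z_i+r_i\xi)$. Its Gaussian $L^2$ norm is at most $\tau_j\sqrt{3d}\le2u_j$. Since $r_{i+1}^2=r_i^2-h$, fact (F4) with $\varrho=\sqrt h/r_i$ gives
$$V_{i+1}(z_i+\sqrt h\,\omega)=V_i(z_i)+\sqrt h\,\langle b_i,\omega\rangle+\mathrm{rem}(\omega),\qquad \|\mathrm{rem}\|_{L^2}\le2hu_j .$$
We have $|\mathrm{rem}(\zeta_i\omega_i)|\le|\mathrm{rem}(\omega_i)|+|\mathrm{rem}(-\omega_i)|$, and $\omega_i$ is standard Gaussian given $\mathcal G_i$. Hence
$$\Big|\mathbb E\big[V_{i+1}(z_i')-V_i(z_i)\mid\mathcal G_i\big]-\sqrt h\,\langle b_i,\mu_i\rangle\Big|\le4hu_j.\tag{12}$$

*The whole walk.* The sum $\sum_i(V_{i+1}(z_i')-V_i(z_i))$ telescopes except at resets. Its two end terms total at most $4u_j$ in absolute value. At a reset we have $\|z_i'\|>\sqrt d$, so the extra term satisfies
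$$|V_{i+1}(z_i')-V_{i+1}(0)|\le4\tau_j\|z_i'\|^2/\sqrt d .$$
Telescoping the squared norms gives
$$\mathbb E\sum_{\text{resets}}\|z_i'\|^2\le\mathbb E\sum_i\big(\|z_i'\|^2-\|z_i\|^2\big)=d+2\sqrt h\,\mathbb E\sum_i\langle z_i,\mu_i\rangle\le d+2\sqrt{hd}\ \mathbb E\sum_i\|\mu_i\| .$$
Thus the telescoping sum has expected absolute value at most $8u_j+8\tau_j\sqrt h\,\mathbb E\sum_i\|\mu_i\|$. Adding the $2^j$ errors from (12) completes the proof. ∎

### B.4 Proof of Lemma 1(b)

For a family $x=(x_v)$ of vectors, define
$$\Phi(x)=\sum_{v\ne\mathrm{root}}h_v\|x_v-x_{\mathrm{pa}(v)}\|^2 .$$
Expanding the squares gives
$$\Phi(x+y)=\Phi(x)+2\sum_vh_v\langle(Lx)_v,y_v\rangle+\Phi(y).\tag{13}$$
The weights at each depth sum to one. So Cauchy–Schwarz gives $\sum_{v\text{ at depth }j}h_v\|(Lx)_v\|\le2\sqrt{\Phi(x)}$.

Let $\phi=\max_{t\le n}\mathbb E\Phi(S_t)$, which is finite because the $b_{v,t}$ are bounded. Multiply Lemma 3 by $W_j2^{-j/2}$. Then use Lemma 2 to replace $W_j\mu_{v,t}$ by $(LS_{t-1})_v$ on both sides. Since $\|b_{v,t}\|\le2u_j$ and $\tau_j\le u_j$, we get
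$$\mathbb E\sum_{v\text{ at depth }j}h_v\langle(LS_{t-1})_v,b_{v,t}\rangle\ \lesssim\ \mathsf L^3nu_j^22^{-j/2}+\tau_j\sqrt\phi+u_j^2\sqrt n\ \lesssim\ \frac{\mathsf L^3G^2+G\sqrt\phi}n .$$
The last step uses (7) and $\sqrt n\le n2^{-j/2}$. Similarly, $\Phi(b_t)\lesssim\sum_ju_j^2\lesssim\mathsf LG^2/n$.

Apply (13) with $x=S_{t-1}$ and $y=b_t$, and sum over rounds. There are $J+1\le2\mathsf L$ depths, so
$$\phi\lesssim\mathsf L^4G^2+\mathsf LG\sqrt\phi .$$
Hence $\phi\lesssim\mathsf L^4G^2$.

Finally, telescoping (9) along the paths from the root gives
$$\mathrm{Bias}=S_{\mathrm{root},n}+\sum_{v\ne\mathrm{root}}h_v\big(S_{v,n}-S_{\mathrm{pa}(v),n}\big).$$
The first term has norm at most $2nu_0\le2G$. The second has squared norm at most $J\,\Phi(S_n)$. Therefore $\mathbb E\|\mathrm{Bias}\|^2\lesssim\mathsf L^5G^2$. ∎

### B.5 Proof of Theorem 2

First let $B\le d$, and write $D=D(d,B)$. If $T'<B$, the error is at most $T'\le B^{1/q}(T')^{1/\varepsilon}\le D(T')^{1/\varepsilon}$. Assume now that $T'\ge B$.

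**The selection rule.** Let $\mathcal C^*$ be the set of rounds $t<T'$ after which the adversary revises. Call an interval *clean* if $\mathcal C^*$ does not cut it. Put
$$\Delta=\max\big\{\|\hat\Theta(\mathcal C)-\Theta\|:\ \mathcal C\supseteq\mathcal C^*,\ |\mathcal C|\le2B\big\}.$$
The objective in Step 4 is at most $2\Delta$ at $\mathcal C^*$, and hence also at $\hat{\mathcal C}$. Taking $\mathcal C'=\mathcal C^*$ then gives $\|\tilde\Theta-\Theta\|\le3\Delta$.

Each cut point lies inside at most $\log_2n$ dyadic intervals of length at most $n$. So for $|\mathcal C|\le2B$,
$$|\mathcal P(\mathcal C)|\le T'/n+2B\log_2n\le2Bk .$$
By Remark 2,
$$\hat\Theta(\mathcal C)-\Theta=k\sum_{I\in\mathcal P(\mathcal C)}(\mathrm{Bias}_I+\mathrm{Noise}_I),$$
where $\mathrm{Noise}_I=\sum_{t\in I}(\hat\theta_t-\bar\theta_t)$ for the tracker on $I$.

**Bounding the bias.** Condition on the past at the start of $I$, and freeze the plan then in force. If the adversary revises inside $I$, continue a copy of the tracker with fresh samples from the frozen plan. This copy runs against a fixed plan, and it agrees with the real tracker when $I$ is clean. So Lemma 1(b) gives
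$$\mathbb E\big[\|\mathrm{Bias}_I\|^2\,\mathbf 1\{I\text{ clean}\}\big]=\widetilde O(\Gamma^2|I|^{2/\varepsilon}).$$

If $\mathcal C\supseteq\mathcal C^*$, every cell of $\mathcal P(\mathcal C)$ is clean. Uniformly over the sets $\mathcal C$ in the definition of $\Delta$,
$$\Big\|\sum_{I\in\mathcal P(\mathcal C)}\mathrm{Bias}_I\Big\|^2\le2Bk\sum_{I\text{ clean},\ |I|\le n}\|\mathrm{Bias}_I\|^2 .$$
For each length $2^h\le n$, we have $(T'/2^h)\,2^{2h/\varepsilon}\le2Bn^{2/\varepsilon}$. So the right side has expectation $\widetilde O(B^2\Gamma^2n^{2/\varepsilon})$.

**Bounding the noise.** Let $M=(n/m)^{1/\varepsilon}$. Fix a deterministic $\mathcal C$ with $|\mathcal C|\le2B$, and a unit vector $y$. Each round lies in exactly one cell of $\mathcal P(\mathcal C)$. Iterating Lemma 1(a) gives
$$\log\mathbb E\exp\Big(\lambda\Big\langle y,\sum_{I\in\mathcal P(\mathcal C)}\mathrm{Noise}_I\Big\rangle\Big)\le2c_2Bk\,\lambda^2dM^2m\qquad\text{for }|\lambda|\le\frac{c_1}{\sqrt dM}.$$
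There are at most $T^{2B}$ such sets $\mathcal C$. The sphere has a $1/2$-net of at most $5^d$ points, which determines every norm within a factor $2$. The logarithm of the number of pairs is therefore $O(d\mathsf L)$.

By (F5), the maximum over $\mathcal C$ of the norm of the noise has $L^2$ norm
$$\widetilde O\big(dM\sqrt{Bm}+d^{3/2}M\big)=\widetilde O\big(dM\sqrt{Bm}\big)=\widetilde O\big(B\sqrt d\,m^{1/q-1/4}n^{1/\varepsilon}\big).$$
Here we used $d\le2Bm$ and $d\le B\sqrt{2m}$. The last expression is $\widetilde O(B\Gamma n^{1/\varepsilon})$.

**Overall error.** We have shown that $\mathbb E\Delta^2=\widetilde O(B^2\Gamma^2n^{2/\varepsilon})$. Since $n\le T'/B$ and $1\le m\le(d/B)^2$,
$$B\Gamma n^{1/\varepsilon}\le B^{1/q}\Gamma(T')^{1/\varepsilon}\le D(T')^{1/\varepsilon}.$$

If the adversary may use more than $d$ plans, the algorithm runs with $B=d$ and $m=1$. Lemma 1(b) then holds on every interval, whatever the revisions. The same proof applies with $\mathcal C^*=\emptyset$. ∎

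## Appendix C. Omitted Proofs in Section 6

**Proof of Proposition 1.**

**Geometry of the barrier.** Let $\|x\|<1$ and $P=(\nabla^2\psi(x))^{-1/2}$. For a vector $h$, put $\alpha=\langle\nabla\psi(x),h\rangle$ and $\gamma=\|h\|^2/(1-\|x\|^2)$. Direct computation gives
$$\|P^{-1}h\|^2=2\gamma+\alpha^2,\qquad x+h\in\mathcal A\iff\gamma\le1-\alpha .$$
The first identity shows that $\|P\|\le1$ and $\|P\nabla\psi(x)\|\le1$.

If $\|P^{-1}h\|\le1$, then $\gamma\le(1-\alpha^2)/2\le1-\alpha$, so $x+h\in\mathcal A$. Every estimate used in $w_t$ has norm at most $A$, so $\|w_t\|\le H^2A$. Hence all played arms lie in $\mathcal A$.

Conversely, if $y=x+h\in\mathcal A$, then $\|P^{-1}h\|^2\le1+(1-\alpha)^2\le(2-\alpha)^2$. That is,
$$\|P^{-1}(x-y)\|\le2+\langle\nabla\psi(x),x-y\rangle.\tag{14}$$

**Estimation within an epoch.** Fix epoch $i$, let $n$ be its length, and let $\mathbb E_i$ denote expectation given the past at its start. Each estimator faces admissible laws with loss vectors $\vartheta_t=P_i\theta_t/(H+1)$ and at most $B-1$ revisions.

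Put $\vartheta_t=0$ for $t>n$. For dyadic $I\subseteq\{1,\dots,2^H\}$, put $\Theta_I=\sum_{t\in I}\vartheta_t$. Define
$$Z=\sum_{I\subseteq\{1,\dots,n\}}\|\tilde\Theta_I-\Theta_I\|^2,\qquad Q_h=\sum_{|I|=2^h}\|\Theta_I\|^2,\qquad Q=\sum_{h=0}^HQ_h .$$
Letting the epoch continue to the horizon can only increase $Z$. There are at most $T/2^h$ completed intervals of length $2^h$. So (3) gives $\mathbb E_iZ\le HV$.

Let $\Sigma_i$ be the sum of $\theta_t$ over the epoch. The estimate $\hat\Sigma_i$ omits only the last round. Therefore
$$\mathbb E_i\|P_i(\hat\Sigma_i-\Sigma_i)\|\le(H+1)\,\mathbb E_i\sqrt{HZ}+1\le\beta.\tag{15}$$
We also have, surely,
$$\|P_ig_i\|\le(H+1)HA+\beta\le3H^2A.\tag{16}$$

**The profit of an epoch.** An interval $I$ belongs to $\mathcal D(t-1)$ exactly when it is the left half of a dyadic interval whose right half $I'$ contains $t$. Over the left halves of length $2^h$,
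$$\sum_I\langle\Theta_I,\Theta_{I'}\rangle=\tfrac12(Q_{h+1}-Q_h).$$
If $\Theta_{I'}\ne0$, then $I\subseteq\{1,\dots,n\}$. Bounding the estimation errors by Cauchy–Schwarz, we obtain
$$\begin{aligned}\sum_{t\le n}\langle w_t,\vartheta_t\rangle&\ge\frac12\sum_{h=0}^{H-1}(H-h)(Q_{h+1}-Q_h)-H\sqrt{ZQ}\\&=\frac{Q-(H+1)Q_0}2-H\sqrt{ZQ}\ \ge\ \frac Q4-T-H^2Z .\end{aligned}$$
The last step uses $Q_0\le T/(H+1)^2$.

Call the epoch *triggered* if some result exceeded $A$ in norm. In that case $A^2\le2Q+2Z$. So the profit $\Pi_i=\sum_{t\le n}\langle w_t,\vartheta_t\rangle/(H^2A)$ satisfies
$$\mathbb E_i\Pi_i\ge\frac A{8H^2}\,\mathbb P_i(\text{triggered})-\frac{3HV}A.\tag{17}$$

**Overall regret.** Fix $a\in\mathcal A$ and put $y=(1-1/T)a$. Then $\psi(y)\le\log T$, and replacing $a$ by $y$ changes the regret by at most $1$.

The estimators' plays are symmetric about $x_i$, so
$$\mathbb E\sum_t\langle a_t-y,\theta_t\rangle=\mathbb E\sum_i\big(\langle x_i-y,\Sigma_i\rangle-\Pi_i\big).$$
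By (14) and (15), the bonus absorbs the estimation error:
$$\mathbb E_i\langle x_i-y,\Sigma_i\rangle\le\mathbb E_i\langle x_i-y,g_i\rangle+2\beta .$$

Let $N\le T$ be the number of epochs. Whether epoch $i$ takes place is known at its start, and every epoch before the last is triggered. By (16) we have $\eta\|P_ig_i\|\le1/4$, so (F6) applies. Together with (17), it gives
$$\mathbb E\sum_t\langle a_t-y,\theta_t\rangle\le\frac{\log T}\eta+\mathbb EN\Big(18\eta H^4A^2+2\beta+\frac{3HV}A\Big)-(\mathbb EN-1)\frac A{8H^2}.$$
The parameters satisfy $18\eta H^4A^2=A/(16H^2)$ and $2\beta+3HV/A\le A/(16H^2)$. So the total coefficient of $\mathbb EN$ is nonpositive, and
$$\operatorname{Reg}_T\le1+\frac{\log T}\eta+\frac A{8H^2}\lesssim H^{11}\sqrt V. \qquad ∎$$

## Appendix D. Auxiliary Lemmas

**(F1) Donsker–Varadhan inequality.** Let $f$ be bounded and measurable, and let $Y'$ be a copy of $Y$ independent of $X$. Then $\mathbb Ef(X,Y)\le I(X;Y)+\log\mathbb Ee^{f(X,Y')}$.

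**(F2) Anderson (1955).** If $\gamma$ is a centred Gaussian measure and $\mathcal K$ is convex and symmetric about $0$, then $\gamma(\mathcal K-c)\le\gamma(\mathcal K)$ for all $c$.

**(F3) Brascamp and Lieb (1976).** A probability density proportional to $e^{-\|x\|^2/(2s^2)}$ times a log-concave function has covariance at most $s^2I_d$.

**(F4) Mehler's formula.** Let $F=\sum_{p\ge0}F_p$ be the orthogonal Hermite decomposition of $F\in L^2(N(0,I_d))$. Here $F_0=\mathbb EF(\xi)$ and $F_1(\omega)=\langle\mathbb E[\xi F(\xi)],\omega\rangle$. For $\varrho\in[0,1]$,
$$\mathbb E_\xi F\big(\varrho\omega+\sqrt{1-\varrho^2}\,\xi\big)=\sum_{p\ge0}\varrho^pF_p(\omega).$$

**(F5) Maximal inequality.** Suppose $X_1,\dots,X_N$ satisfy $\mathbb Ee^{\lambda X_i}\le e^{\lambda^2v}$ for $|\lambda|\le1/b$. Then $\max_i|X_i|$ has $L^2$ norm $O(\sqrt{v\log(2N)}+b\log(2N))$. This follows from Chernoff's bound and a union bound.

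**(F6) Abernethy, Hazan and Rakhlin (2012).** Let $\psi\ge0$ be a self-concordant barrier of a convex body, such as $-\log(1-\|x\|^2)$ for the ball. Let $x_i$ and $P_i$ be as in Step 1 of Algorithm 3. For any sequence with $\eta\|P_ig_i\|\le1/4$ for all $i$, and any interior point $y$,
$$\sum_i\langle g_i,x_i-y\rangle\le\frac{\psi(y)}\eta+2\eta\sum_i\|P_ig_i\|^2 .$$
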